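# Stochastic Control Barrier Functions without Tail Assumptions: From Conditional Moments to Kalman Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state estimation-aware stochastic control barrier function (SEA-SCBF) of Lin and Egerstedt is defined through two conditional moments of the barrier, but it is implemented with the moments reported by a Kalman filter. We ask whether the two are interchangeable when only finite variances are assumed, and show that they are not. With conditional moments, on any state space and with any sensor, the exit probability is at most $\varphi^2V/(V+y^2)$. Here $y>0$ is the initial barrier estimate, $V$ is a weighted sum of expected predictive variances, and $\varphi$ is the golden ratio. Capped at one, this is the exact worst case over all systems, horizons, and nonnegative gains. With Kalman moments, for linear systems with affine barriers and a constraint that sustains a fixed margin at every step, we bound the exit probability through a Hankel-norm program. Its constant is sharp for long horizons and unrestricted state dimension, and it diverges as the decay parameter tends to one. Consequently, there are linear systems with i.i.d. noise on which, at equal offsets, the Kalman-based safety filter fails with probability near one while the conditional one fails with probability near zero.

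## I. Introduction

### A. Background and Motivation

A safety filter that cannot see the state must act on a summary of what the sensors have revealed. Lin and Egerstedt [1] propose a summary consisting of a mean and a variance. Their SEA-SCBF constraint requires the predicted barrier value to exceed a fraction $\alpha$ of its current estimate by $\beta_k$ predictive standard deviations. It makes sense on any manifold, and for linear systems with affine barriers it leads to a quadratic program (QP).

The constraint can be read in two ways. Its definition uses conditional expectations given the measurements. The QP uses the Kalman filter, which computes the best linear estimates. The readings agree under the Gaussian noise of [1]. However, neither one mentions a noise distribution, so both can be applied to a robot that slips or receives occasional impacts. The Kalman filter then remains unbiased, its innovations remain white, and its reported covariance remains correct.

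We therefore ask: what does each reading guarantee without tail assumptions, and can the choice of estimator decide whether the system is safe?

### B. Related Work

*1) Stochastic Safety Filters:* With full state information, exit probabilities have been bounded for upper-bounded barriers [2], bounded increments [3], and increments with known tails [4]. Mestres et al. [5] need only two conditional moments. They apply Cantelli's inequality at each step and assume that the state is known.

Under state estimation, a common approach bounds the excursions of the estimate and the estimation error separately, as in [6]. The certificate in [1] does this under sub-Gaussian assumptions, and it does not depend on $\beta_k$. Zhao, Cai, and Yin [7] treat linear Gaussian systems, while [8] relies on conformal prediction. Kishida [9] combines the Kalman filter with worst-case conditional value-at-risk under non-Gaussian noise. As noted in [7], that work gives no safety probability over a horizon.

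*2) Maximal Inequalities:* For observed processes, the relevant second-moment bounds are due to Marshall [10] and to Hájek and Rényi [11]. We extend them to processes that are not adapted to the observations, using Burkholder's special-function method (see [12]).

For sums that are merely uncorrelated, the loss of a factor $\log^2T$ is the Rademacher–Menshov phenomenon [13], [14]. The square-root coefficients and the extremal function in Lemma IV.1 come from Landau's work on bounded power series [15], and the same coefficients appear in private counting [16]. It is also well known that all-pass filters produce dependent white noise [17]. What we add is the sharp constant in the presence of estimation errors, and its realization by a safety filter driven by i.i.d. noise.

### C. Contributions

- **Conditional moments.** Assuming only square-integrable barrier values, we prove an exit bound that uses both $\alpha$ and $\beta_k$ (Theorem III.1). Its gain-independent form is exact over all systems, horizons, and nonnegative gains (Theorem III.2). Partial observation multiplies Marshall's bound by exactly $\varphi^2=(3+\sqrt5)/2$, up to the cap at one.

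- **Kalman moments.** For linear systems with affine barriers, known covariances, and a fixed margin sustained at every step, we give an offline certificate valid for every noise law (Theorem IV.1). Its constant is sharp for long horizons when the state dimension is unrestricted (Theorem IV.2 and Corollary IV.1).

- **Separation.** On suitable linear systems, at equal offsets, the two readings have exit probabilities arbitrarily close to zero and to one, respectively (Corollary IV.2).

### D. Organization

Section II collects the classical tools. Section III treats conditional moments. Section IV treats Kalman moments and compares the two readings. Section V specializes the first certificate to Lie groups, and Section VI discusses the scope of the results.

## II. Preliminaries

We write $t_+=\max\{t,0\}$ and $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$ and $1-\varphi^{-2}=\varphi^{-1}$. Vector norms are Euclidean and matrix norms are spectral.

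### A. Probability

For $\mathcal F\subseteq\mathcal F'$ and square-integrable $Z$, the law of total variance reads
$$
\operatorname{Var}[Z\mid\mathcal F]=\operatorname{Var}\big[\mathbb E[Z\mid\mathcal F']\,\big|\,\mathcal F\big]+\mathbb E\big[\operatorname{Var}[Z\mid\mathcal F']\,\big|\,\mathcal F\big]. \tag{1}
$$
The following result is our benchmark for full observation.

**Lemma II.1 (Marshall [10]).** If $(M_k)$ is a martingale with $M_0=y>0$ and $\operatorname{Var}[M_T]=V$, then $\mathbb P\{\min_{k\le T}M_k\le0\}\le V/(V+y^2)$. The bound is attained.

### B. Hankel Matrices and All-Pass Filters

For $f=(f_0,\dots,f_{N-1})\in\mathbb R^N$, let $\Gamma(f)$ be the $N\times N$ Hankel matrix whose $(i,j)$ entry, for $0\le i,j<N$, is $f_{i+j}$ if $i+j<N$ and zero otherwise.

**Lemma II.2.** If $\hat f(t)=\sum_{|l|<N}f_le^{\mathrm ilt}$ has real coefficients and $|\hat f|\le1$, then $\|\Gamma(f_0,\dots,f_{N-1})\|\le1$.

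*Proof.* For $a,b\in\mathbb R^N$, the number $a^\top\Gamma b$ is the average of $\hat f(t)\big(\sum_ja_je^{-\mathrm ijt}\big)\big(\sum_jb_je^{-\mathrm ijt}\big)$ over a period. Apply the Cauchy–Schwarz inequality. ∎

An *all-pass filter* is a real rational function $\Theta(\omega)=\sum_{j\ge0}\theta_j\omega^j$ with no poles in $|\omega|\le1$ and with $|\Theta|=1$ on $|\omega|=1$. If $(w_k)_{k\in\mathbb Z}$ is orthonormal, then so is $\nu_k=\sum_j\theta_jw_{k-j}$.

**Lemma II.3 (Schur [18]).** For $f\in\mathbb R^N$, we have $\|\Gamma(f)\|\le1$ if and only if some all-pass filter satisfies $\theta_{N-1-l}=f_l$ for $0\le l<N$.

The usual statement concerns the lower triangular Toeplitz matrix $(\theta_{i-j})$, which is $\Gamma(f)$ with its rows reversed.

## III. SEA-SCBF with Conditional Moments

Consider the system
$$
x_{k+1}=F(x_k,u_k,\varepsilon_k),\qquad z_k=H(x_k,\epsilon_k)
$$
on a manifold. The initial state and the noise variables are independent and have arbitrary laws. Let $\mathcal F_0$ be trivial and $\mathcal F_k=\sigma(z_1,\dots,z_k)$, and let $u_k$ be $\mathcal F_k$-measurable. We assume that $Y_k=h(x_k)$ is square-integrable, and set
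$$
\widetilde Y_k=\mathbb E[Y_k\mid\mathcal F_k],\qquad \sigma_k^2=\operatorname{Var}[Y_{k+1}\mid\mathcal F_k],\qquad y=\widetilde Y_0>0.
$$
The exit probability is $P_{\rm exit}=\mathbb P\{\min_{1\le k\le T}Y_k<0\}$. This agrees with [1] when $x_0$ is known.

For $\alpha\in(0,1]$ and $\mathcal F_k$-measurable *offsets* $\rho_k\ge0$, we study the constraint
$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge\alpha\widetilde Y_k+\rho_k\quad\text{on }\{\widetilde Y_k\ge0\},\qquad 0\le k<T. \tag{2}
$$
The SEA-SCBF constraint is the case $\rho_k=\beta_k\sigma_k$.

**Definition III.1 (Margin sequence).** Let $m_0$ be a constant and let each $m_{k+1}$ be $\mathcal F_k$-measurable, all bounded below by a positive constant. They form a *margin sequence* if
$$
\alpha\widetilde Y_k+\rho_k\ge m_{k+1}\min\{\widetilde Y_k/m_k,1\}\quad\text{on }\{\widetilde Y_k>0\}.
$$

This holds whenever $m_{k+1}\le\alpha m_k+\rho_k$. The definition also covers scheduled gains. If $\sigma_k\equiv\sigma$ and $\beta_k=\beta(\widetilde Y_k)$, then any constant $m>0$ with $\alpha v+\beta(v)\sigma\ge\min\{v,m\}$ for all $v>0$ qualifies.

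### A. The Certificate

We follow the barrier estimate jointly with the posterior probability of a future exit. For $t\in\mathbb R$ and $q\in[0,1]$, define
$$
\Psi(t,q)=\max_{0\le r\le1}\Big\{\frac{qr^2}{\varphi^2}-(r-t)_+^2\Big\}.
$$
This function will bound from below the variance needed to produce risk $q$ from the normalized estimate $t$.

**Lemma III.1.** The function $\Psi$ has the following properties.

(a) $\Psi(t,q)+t^2$ is jointly convex.

(b) $\Psi$ is nondecreasing in $t$ and constant in $t$ on $[1,\infty)$. Moreover, $\Psi\le0$ if $t\le0$ or $q=0$.

(c) If $q\le q'$, then $\Psi(t,q')\le\Psi(t,q)+t_+^2(q'-q)$.

*Proof.* The function $t\mapsto t^2-(r-t)_+^2$ has the nondecreasing derivative $2\max\{t,r\}$. Thus $\Psi+t^2$ is a maximum of convex functions, which proves (a). Part (b) follows from the definition, since $(r-t)_+^2\ge r^2$ when $t\le0$.

For (c), let $r>\varphi t_+$. The $r$-derivative of the expression being maximized is at most
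$$
2r\varphi^{-2}-2(r-t)=2(t-r/\varphi)<0.
$$
Hence a maximizer $r$ for $(t,q')$ satisfies $r\le\varphi t_+$. Using the same $r$ for $(t,q)$ gives
$$
\Psi(t,q')-\Psi(t,q)\le(q'-q)r^2/\varphi^2\le(q'-q)t_+^2. \qquad∎
$$

**Lemma III.2.** Let $Z_0,\dots,Z_T$ be square-integrable, not necessarily adapted, and let $\widetilde Z_k=\mathbb E[Z_k\mid\mathcal F_k]$. Suppose that $\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge\min\{\widetilde Z_k,1\}$ on $\{\widetilde Z_k>0\}$ for $k<T$. Then
$$
\mathbb P\Big\{\min_{1\le k\le T}Z_k\le0\Big\}\le\varphi^2\Big((1-\widetilde Z_0)_+^2+\sum_{k=0}^{T-1}\mathbb E\operatorname{Var}[Z_{k+1}\mid\mathcal F_k]\Big).
$$

*Proof.* Define
$$
Q_k=\mathbb P\Big\{\min_{k\le j\le T}Z_j\le0\,\Big|\,\mathcal F_k\Big\},\qquad
D_k=\mathbb E\Big[\sum_{j=k}^{T-1}\operatorname{Var}[Z_{j+1}\mid\mathcal F_j]\,\Big|\,\mathcal F_k\Big].
$$
Let $Q_k^+=\mathbb E[Q_{k+1}\mid\mathcal F_k]$ for $k<T$, and $Q_T^+=0$. Then $0\le Q_k-Q_k^+\le\mathbb P\{Z_k\le0\mid\mathcal F_k\}$. Lemma III.1(c) and the conditional Chebyshev inequality give
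$$
\Psi(\widetilde Z_k,Q_k)\le\Psi(\widetilde Z_k,Q_k^+)+\operatorname{Var}[Z_k\mid\mathcal F_k]. \tag{3}
$$

We prove by backward induction that
$$
\Psi(\widetilde Z_k,Q_k^+)\le D_k. \tag{4}
$$
By Lemma III.1(b), this holds for $k=T$, and it holds on $\{\widetilde Z_k\le0\}$ for every $k$. On $\{\widetilde Z_k>0\}$, we have
$$
\begin{aligned}
\Psi(\widetilde Z_k,Q_k^+)
&\le\Psi\big(\mathbb E[\widetilde Z_{k+1}\mid\mathcal F_k],\,\mathbb E[Q_{k+1}\mid\mathcal F_k]\big)\\
&\le\mathbb E[\Psi(\widetilde Z_{k+1},Q_{k+1})\mid\mathcal F_k]+\operatorname{Var}[\widetilde Z_{k+1}\mid\mathcal F_k]\\
&\le\mathbb E\big[D_{k+1}+\operatorname{Var}[Z_{k+1}\mid\mathcal F_{k+1}]\,\big|\,\mathcal F_k\big]+\operatorname{Var}[\widetilde Z_{k+1}\mid\mathcal F_k]\\
&=D_k.
\end{aligned}
$$
The first line uses (b) and the hypothesis. The second uses (a) and Jensen's inequality. The third uses (3) and the induction hypothesis, and the last uses (1). All terms are integrable because $|\Psi(t,q)|\le1+t^2$.

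Finally, take $k=0$ in (4) and $r=1$ in the definition of $\Psi$. This yields $Q_0^+/\varphi^2-(1-\widetilde Z_0)_+^2\le D_0$. ∎

**Theorem III.1.** If (2) holds, then for every margin sequence,
$$
P_{\rm exit}\le\varphi^2\Big(\Big(1-\frac y{m_0}\Big)_+^2+\sum_{k=0}^{T-1}\mathbb E\Big[\frac{\sigma_k^2}{m_{k+1}^2}\Big]\Big). \tag{5}
$$
In particular, with $V_T=\sum_{k=0}^{T-1}\alpha^{-2(k+1)}\mathbb E[\sigma_k^2]$,
$$
P_{\rm exit}\le\varphi^2\,\frac{V_T}{V_T+y^2}. \tag{6}
$$
If, in addition, $y\ge m>0$ and $\rho_k\ge(1-\alpha)m$ for all $k<T$, then
$$
P_{\rm exit}\le\frac{\varphi^2}{m^2}\sum_{k=0}^{T-1}\mathbb E[\sigma_k^2]. \tag{7}
$$

*Proof.* Apply Lemma III.2 to $Z_k=Y_k/m_k$ to obtain (5). For (6), take $m_k=\alpha^k(V_T+y^2)/y$. For (7), take $m_k=m$. ∎

If every $Y_k$ is observed, the same proof works with $\varphi$ replaced by $1$. Indeed, $Q_k\ne Q_k^+$ is then possible only where $\widetilde Z_k\le0$, and $\Psi(t,q)=-t^2$ does not depend on $q$ for $t\le0$. This recovers the classical bounds of [10], [11].

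Bound (7) shows what the gain provides. Suppose that $\alpha<1$, $\sigma_k\equiv\sigma>0$, $\beta_k\equiv\beta>0$, and $y\ge\beta\sigma/(1-\alpha)$. Then
$$
P_{\rm exit}\le\varphi^2\,T(1-\alpha)^2/\beta^2,
$$
whatever the noise level. By comparison, for $\alpha<1$ and constant variance proxies, the first term of the bound in [1, Theorem III.1] approaches one geometrically in $T$ for every gain.

### B. Sharpness

A *scenario* consists of a finite probability space, a filtration $(\mathcal G_k)$ with $\mathcal G_0$ trivial, and variables $Z_0=1,Z_1,\dots,Z_T$ such that $\mathbb E[Z_k\mid\mathcal G_k]$ is a martingale. The horizon $T$ is arbitrary. The *risk* of a scenario is $\mathbb P\{\min_kZ_k\le0\}$, and its *cost* is $\sum_k\mathbb E\operatorname{Var}[Z_{k+1}\mid\mathcal G_k]$. Let $\gamma(q)$ be the infimum of the costs of scenarios with risk at least $q$.

**Lemma III.3.** For $0\le q\le1$, we have $\gamma(q)\le q/(\varphi^2-q)$.

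*Proof.* Put $C=\gamma(1)$. We use two constructions, each of which feeds the other.

*Hidden exits.* Take a scenario with risk $1-d\ge q$. Using an independent uniform variable on $\{1,\dots,n\}$, where $n\ge2$, split the event $\{\min_kZ_k>0\}$ into events $E_1,\dots,E_n$ of probability $d/n$. Insert $n$ initial steps during which nothing is observed. At the $k$th inserted step, let the value be $0$ on $E_k$ and $(1-d/n)^{-1}$ elsewhere. Then run the original scenario with its original observations.

The inserted values have mean one, so this is again a scenario. Its risk is one, and the added cost is $d/(1-d/n)$. Letting $n\to\infty$ gives
$$
C\le\gamma(q)+1-q. \tag{8}
$$
In particular, $C\le1$, since $\gamma(0)=0$.

*Observed drops.* Take $q<1$ and a scenario with risk one and cost $C'$. Put $a=1/(1+C'(1-q))$. Let $Z_1$ be observed, equal to $a$ with probability $q$ and to $(1-qa)/(1-q)$ otherwise. In the first case, continue with an independent copy of the given scenario, scaled by $a$. In the second case, remain constant. The risk is $q$, and the cost is
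$$
\frac{q(1-a)^2}{1-q}+qa^2C'=\frac{qC'}{1+C'(1-q)}.
$$
Letting $C'$ tend to $C$, we obtain
$$
\gamma(q)\le\frac{qC}{1+C(1-q)}, \tag{9}
$$
which also holds at $q=1$.

Substitute (9) into (8) with $q=1-d$ and $d>0$. Clearing the denominator and dividing by $d$ gives $C^2+C\le1+Cd$. Letting $d\to0$ yields $C\le1/\varphi$. Then (9) gives $\gamma(q)\le q/(\varphi+1-q)=q/(\varphi^2-q)$. ∎

**Theorem III.2.** Fix $\alpha\in(0,1]$, $y>0$, and $V>0$. Over all horizons and all closed-loop systems satisfying (2) and $V_T\le V$,
$$
\sup P_{\rm exit}=\min\Big\{1,\ \varphi^2\frac V{V+y^2}\Big\}.
$$
The supremum is approached by linear time-invariant systems with affine barriers, non-Gaussian initial states, and $\beta_k=0$.

*Proof.* The upper bound is (6). Let $q>0$ be smaller than the right-hand side, so that $q/(\varphi^2-q)<V/y^2$. By Lemma III.3, there are $\eta>0$ and a scenario with risk at least $q$ and cost at most $V/(y+\eta)^2$. Set
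$$
Y_k=\alpha^k\big((y+\eta)Z_k-\eta\big).
$$
With respect to $(\mathcal G_k)$, this process starts at $y$, satisfies (2) with $\rho_k=0$, and has $V_T\le V$. Since $Z_k\le0$ implies $Y_k<0$, its exit probability is at least $q$.

It remains to realize the process by a linear system. Let $d_k=\widetilde Y_{k+1}-\alpha\widetilde Y_k$ and $e_k=Y_k-\widetilde Y_k$, and let $\ell_k$ be a real label of the current atom of $\mathcal G_k$. Store these three sequences in shift registers that form part of $x_0$. Add a scalar state with $p_0=y$, and let
$$
p_{k+1}=p_k+u_k+d_k,\qquad z_k=(p_k,\ell_k),\qquad h(x_k)=p_k+e_k.
$$
Under $u_k=-(1-\alpha)p_k$, we have $p_k=\widetilde Y_k$, $\mathcal F_k=\mathcal G_k$, and $h(x_k)=Y_k$. ∎

Both mechanisms are needed. With a perfect sensor, or with no sensor at all, the exit probability is at most $V/y^2$. The factor $\varphi^2$ arises when a sensor reveals some drops of the barrier and conceals others.

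## IV. SEA-SCBF with Kalman Moments

Now consider
$$
x_{k+1}=Ax_k+Bu_k+\varepsilon_k,\qquad z_k=Hx_k+\epsilon_k,\qquad h(x)=c^\top x-b,
$$
with zero-mean noise of finite variance. Let $\hat x_k$ be the Kalman estimate, computed from the true initial mean and the true covariances, and let $\widehat Y_k=h(\hat x_k)$. The QP in [1] selects the input closest to a nominal input subject to
$$
h(A\hat x_k+Bu_k)\ge\alpha\widehat Y_k+\rho_k,\qquad 0\le k<T. \tag{10}
$$
We assume that (10) holds at every step, including steps with $\widehat Y_k<0$. Define
$$
\Delta_k=\widehat Y_k-h(A\hat x_{k-1}+Bu_{k-1}),\qquad\delta_k=Y_k-\widehat Y_k.
$$
These variables do not depend on the inputs. For every noise law, the projection property of the Kalman filter [19] gives
$$
\mathbb E[\Delta_j\Delta_k]=0\quad(j\ne k),\qquad\mathbb E[\Delta_j\delta_k]=0\quad(j\le k). \tag{11}
$$
The Riccati recursion provides the averages
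$$
s^2=\frac1T\sum_{k=1}^T\mathbb E[\Delta_k^2],\qquad\tau^2=\frac1T\sum_{k=1}^T\mathbb E[\delta_k^2]
$$
offline, and $s^2+\tau^2$ is the average predictive variance reported by the filter.

The conditional mean has no larger mean-square error than the Kalman prediction. Hence, on the same system, a controller satisfying the hypotheses of (7) has
$$
P_{\rm exit}\le\varphi^2\,T(s^2+\tau^2)/m^2. \tag{12}
$$
We now determine what replaces (12) when (10) is enforced instead of (2).

### A. The Certificate

**Definition IV.1.** For $N\ge1$, let
$$
\Lambda_N=\max_{f\in\mathbb R^N,\ \|\Gamma(f)\|\le1}J(f),\qquad J(f)=s\sum_{l=0}^{N-1}\alpha^lf_l+\tau\sqrt{1-\|f\|^2}.
$$

Since $f$ is a column of $\Gamma(f)$, the square root is defined. This is a convex program that depends on the system only through $s$ and $\tau$. Padding $f$ with zeros shows that $\Lambda_N$ is nondecreasing, and we denote its limit by $\Lambda_\infty$.

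**Lemma IV.1.** Let $v_l=4^{-l}\binom{2l}{l}\alpha^l$ and $G_N=\sum_{l<N}v_l^2$. Then
$$
sG_N\le\Lambda_N\le sG_N+\tau.
$$

*Proof.* We follow Landau [15]. The $v_l$ are the coefficients of $(1-\alpha\omega)^{-1/2}$, so $\sum_{i+j=l}v_iv_j=\alpha^l$. With $v=(v_0,\dots,v_{N-1})$, every feasible $f$ satisfies
$$
\sum_l\alpha^lf_l=v^\top\Gamma(f)v\le G_N.
$$
This proves the upper bound.

The polynomial $v(\omega)=\sum_{l<N}v_l\omega^l$ has strictly decreasing positive coefficients. By the Eneström–Kakeya theorem, it has no zeros in $|\omega|\le1$. Therefore $\Theta(\omega)=\omega^{N-1}v(1/\omega)/v(\omega)$ is all-pass, and $f_l=\theta_{N-1-l}$ is feasible by Lemma II.3. Comparing coefficients in $\Theta(\omega)v(\omega)=\omega^{N-1}v(1/\omega)$ gives $\Gamma(f)v=v$. Thus $J(f)\ge sG_N$. ∎

For $\alpha=1$, Stirling's formula gives $G_N=\pi^{-1}\log N+O(1)$. For $\alpha<1$, the limit is the classical series of the complete elliptic integral:
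$$
G_\infty=\frac2\pi\int_0^{\pi/2}\frac{dt}{\sqrt{1-\alpha^2\sin^2t}}=\frac1\pi\log\frac8{1-\alpha}+o(1)\quad(\alpha\to1). \tag{13}
$$

**Lemma IV.2.** Suppose that (11) holds, and let $W_k=\sum_{j=1}^k\alpha^{k-j}\Delta_j+\delta_k$. Then, for $m>0$,
$$
\mathbb P\Big\{\min_{1\le k\le T}W_k<-m\Big\}\le T\Lambda_T^2/m^2.
$$

*Proof.* Denote the probability by $P$, and assume $P>0$. If $s=0$, the claim follows from Chebyshev's inequality and a union bound, so assume $s>0$.

Let $X_k=-1$ if $k$ is the first index with $W_k<-m$, and let $X_k=0$ otherwise. These variables are orthogonal, and
$$
\sum_k\mathbb E[X_k^2]=P,\qquad\sum_k\mathbb E[X_kW_k]\ge mP. \tag{14}
$$
Treating variables with indices outside $\{1,\dots,T\}$ as zero, define
$$
f_l=\frac1{s\sqrt{TP}}\sum_j\mathbb E[X_{j+l}\Delta_j],\qquad|l|<T.
$$
Then
$$
\sum_lf_le^{\mathrm ilt}=\frac1{s\sqrt{TP}}\,\mathbb E\Big[\Big(\sum_kX_ke^{\mathrm ikt}\Big)\Big(\sum_j\Delta_je^{-\mathrm ijt}\Big)\Big].
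$$
By orthogonality, the two factors have $L^2$ norms $\sqrt P$ and $s\sqrt T$. The polynomial therefore has modulus at most one, and $f=(f_0,\dots,f_{T-1})$ is feasible by Lemma II.2. By construction,
$$
\sum_k\mathbb E\Big[X_k\sum_{j\le k}\alpha^{k-j}\Delta_j\Big]=s\sqrt{TP}\sum_{l=0}^{T-1}\alpha^lf_l. \tag{15}
$$

Next, let $\nu_j=\Delta_j/\sqrt{\mathbb E[\Delta_j^2]}$, with $\nu_j=0$ if the denominator vanishes, and let $a_{kj}=\mathbb E[X_k\nu_j]$. Cauchy–Schwarz gives $Pf_l^2\le\sum_ja_{j+l,j}^2$. Summing over $l\ge0$, we obtain $P\|f\|^2\le\sum_k\sum_{j\le k}a_{kj}^2$. Since $\delta_k$ is orthogonal to $\nu_1,\dots,\nu_k$,
$$
\begin{aligned}
\sum_k\mathbb E[X_k\delta_k]
&=\sum_k\mathbb E\Big[\Big(X_k-\sum_{j\le k}a_{kj}\nu_j\Big)\delta_k\Big]\\
&\le\tau\sqrt T\Big(P-\sum_k\sum_{j\le k}a_{kj}^2\Big)^{1/2}
\le\tau\sqrt{TP}\sqrt{1-\|f\|^2}.
\end{aligned}
$$
Adding (15) and using (14) yields $mP\le\sqrt{TP}\,J(f)\le\sqrt{TP}\,\Lambda_T$. ∎

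**Theorem IV.1.** Suppose that $y\ge m>0$ and that (10) holds with $\rho_k\ge(1-\alpha)m$ for all $k<T$. Then, for all laws of the initial state and noise with the given means and covariances,
$$
P_{\rm exit}\le\frac{T\Lambda_T^2}{m^2}\le\frac{T(sG_T+\tau)^2}{m^2}. \tag{16}
$$

*Proof.* By (10), $\widehat Y_k-m\ge\alpha(\widehat Y_{k-1}-m)+\Delta_k$. Since $\widehat Y_0=y\ge m$, iteration gives $Y_k\ge m+W_k$. Apply Lemmas IV.2 and IV.1. ∎

For example, take a steady-state filter, $\alpha<1$, a constant gain $\beta>0$, and $y\ge m=\beta\sqrt{s^2+\tau^2}/(1-\alpha)$. Then
$$
P_{\rm exit}\le(1+G_\infty^2)\,T(1-\alpha)^2/\beta^2.
$$
At $\alpha=0.9$, this is less than $0.032/\beta^2$ per step. The stepwise Cantelli argument of [5] charges $1/(1+\beta^2)$ per step, with a known state and no required initial margin.

The half-space constraint of [9, Theorem 4.1] also has the form (10). Under the margin hypotheses above, (16) supplies a finite-horizon guarantee for that controller.

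### B. Sharpness and Separation

**Theorem IV.2.** Fix $\alpha\in(0,1]$, $s>0$, $\tau\ge0$, $N\ge1$, and $0<\lambda<\Lambda_N$. There is a single-input single-output linear time-invariant system, with an affine barrier, a nominal controller, and scalar i.i.d. noise of unit variance, for which the following hold.

(a) $\mathbb E[\Delta_k^2]=s^2$ and $\mathbb E[\delta_k^2]=\tau^2$ for all $k\ge1$.

(b) For every sufficiently large $m$, there is a two-point noise law under which the QP with $y=m$ and $\rho_k=(1-\alpha)m$ satisfies, for all $T\ge N$,
$$
P_{\rm exit}\ge1-\Big(1-\frac{\lambda^2}{m^2}\Big)^{T-N+1}-\frac{\kappa TS_T}{m^4}. \tag{17}
$$
Here $S_T=s^2\sum_{l<T}\alpha^{2l}+\tau^2$, and $\kappa$ does not depend on $m$ or $T$.

*Proof.* Scaling a maximizer slightly, choose $f$ with $\|\Gamma(f)\|<1$ and $J=J(f)>\lambda$. Let $\Theta$ be an all-pass filter given by Lemma II.3. For i.i.d. variables $(w_k)_{k\in\mathbb Z}$ with mean zero and variance one, define
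$$
\nu_k=\sum_{j\ge0}\theta_jw_{k-j},\qquad
e_k=\frac{w_{k-N+1}-\sum_{l<N}f_l\nu_{k-l}}{\sqrt{1-\|f\|^2}}.
$$
The $\nu_k$ are orthonormal. Moreover, $\mathbb E[w_{k-N+1}\nu_{k-l}]$ equals $f_l$ for $0\le l<N$ and vanishes for $l\ge N$. Hence $e_k$ has unit variance and is orthogonal to all $\nu_j$ with $j\le k$.

*The system.* Both $\nu_k$ and $e_k$ are linear functions of the stationary state $\xi_k$ of a stable finite-dimensional system $\xi_{k+1}=A'\xi_k+B'w_{k+1}$. Take $x_k=(p_k,\xi_k)$, where $p_0=m$ and
$$
p_{k+1}=p_k+u_k+s\nu_{k+1},\qquad z_k=p_k,\qquad h(x_k)=p_k+\tau e_k.
$$
Once the known inputs are removed, the measurements up to time $k$ are linearly equivalent to $\nu_1,\dots,\nu_k$. Thus $\widehat Y_k=p_k$, and the predicted barrier value is $p_k+u_k$. It follows that $\Delta_k=s\nu_k$ and $\delta_k=\tau e_k$, which proves (a).

Constraint (10) reads $u_k\ge(1-\alpha)(m-p_k)$. With the nominal input $-(1-\alpha)p_k$, the QP satisfies it with equality. Therefore $Y_k=m+W_k$, where $\mathbb E[W_k^2]\le S_T$ for $k\le T$.

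*The response to one disturbance.* Let $1\le i\le T-N+1$ and $k=i+N-1$. The coefficient of $w_i$ in $W_k$ is
$$
s\sum_{l<N}\alpha^l\theta_{N-1-l}+\tau\,\frac{1-\sum_{l<N}f_l\theta_{N-1-l}}{\sqrt{1-\|f\|^2}}=J.
$$
Hence $W_k=Jw_i+R_i$, where $R_i$ is independent of $w_i$ and $\mathbb E[R_i^2]\le S_T$.

*The noise law.* Put $q=\lambda^2/m^2$. Let $w_i=-\sqrt{(1-q)/q}$ with probability $q$, which we call an *impulse*, and let $w_i=\sqrt{q/(1-q)}$ otherwise. With $\eta=(J/\lambda-1)/2>0$, we have $J\sqrt{(1-q)/q}\ge(1+\eta)m$ for large $m$.

An impulse at time $i$ then gives $Y_k\le R_i-\eta m$. By independence and Chebyshev's inequality,
$$
\mathbb P\{\text{impulse at }i,\ Y_{i+N-1}\ge0\}\le qS_T/(\eta m)^2.
$$
Some impulse occurs in $\{1,\dots,T-N+1\}$ with probability $1-(1-q)^{T-N+1}$. Subtracting the preceding probabilities proves (17) with $\kappa=\lambda^2/\eta^2$. ∎

**Corollary IV.1.** Fix $\alpha\in(0,1]$, $s>0$, and $\tau\ge0$. Let $C_T$ be the supremum of $m^2P_{\rm exit}/T$ over all systems, laws, controllers, and margins satisfying the hypotheses of Theorem IV.1 with these parameters. As $T\to\infty$,
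$$
C_T\to\Lambda_\infty^2\quad\text{if }\alpha<1,\qquad\quad C_T\sim\Big(\frac{s\log T}\pi\Big)^2\quad\text{if }\alpha=1.
$$

*Proof.* In (17), fix $T$, let $m\to\infty$, and then let $\lambda\to\Lambda_N$. Together with (16), this gives
$$
\Big(1-\frac{N-1}T\Big)\Lambda_N^2\le C_T\le\Lambda_T^2,\qquad N\le T.
$$
Take $N=\lceil T/\log T\rceil$ and apply Lemma IV.1. ∎

When the barrier itself is measured, so that $\tau=0$, the optimal long-horizon constant is exactly $s^2G_\infty^2$. For $\alpha=0.9$, $0.99$, and $0.999$, the factor $G_\infty^2$ is approximately $2.11$, $4.57$, and $8.19$. With conditional moments, the corresponding factor is at most one. By (13), the gap is unbounded as $\alpha\to1$.

**Corollary IV.2.** For every $\eta\in(0,1)$, there are a linear time-invariant system with i.i.d. noise and an affine barrier, a nominal controller, a parameter $\alpha<1$, a constant offset $\rho>0$, and a horizon $T$ such that:

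(a) the Kalman-based QP (10) has $P_{\rm exit}>1-\eta$;

(b) constraint (2) with the same $\alpha$ and $\rho$ is feasible, and every controller satisfying it has $P_{\rm exit}<\eta$.

*Proof.* Set $s=1$ and $\tau=0$. Choose $t$ with $e^{-t}<\eta$, and then $\lambda$ with $\varphi^2t/\lambda^2<\eta$. By (13), there are $\alpha<1$ and $N$ with $\Lambda_N=G_N>\lambda$.

Use the system of Theorem IV.2 with $\rho=(1-\alpha)m$ and $T=\lceil tm^2/\lambda^2\rceil$, and let $m\to\infty$. Since $S_T\le(1-\alpha^2)^{-1}$, the lower bound (17) tends to $1-e^{-t}>1-\eta$. The upper bound (12) tends to $\varphi^2t/\lambda^2<\eta$. Constraint (2) is feasible because the unconstrained input adds directly to $Y_{k+1}$. ∎

The all-pass filter spreads one impulse into a run of disturbances that push toward the boundary. Since the disturbance sequence is white, the Kalman filter predicts zero at every step of that run, although its reported variance is correct.

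## V. SEA-SCBF on Lie Groups

Theorem III.1 involves only expected variances, and the mean-square error of any predictor bounds these from above. This gives an offline certificate for the pose model of [1],
$$
g_{k+1}=g_kU_k\operatorname{Exp}(\varepsilon_k),\qquad z_k=g_k\operatorname{Exp}(\epsilon_k),
$$
on a connected Lie group, with $g_0$ known. Fix an inner product on the Lie algebra, and let $d$ be the induced left-invariant distance.

**Corollary V.1.** Let $h$ be $L$-Lipschitz for $d$. Suppose that $\|\mathrm{Ad}_{U_k^{-1}}\|\le a$, $\mathbb E\|\varepsilon_k\|^2\le b_1^2$, and $\mathbb E\|\epsilon_k\|^2\le b_2^2$. If $h(g_0)\ge m>0$ and (2) holds with $\rho_k\ge(1-\alpha)m$, then
$$
P_{\rm exit}\le\varphi^2\,TL^2(b_1+ab_2)^2/m^2.
$$

*Proof.* Set $z_0=g_0$ and $\epsilon_0=0$. The identity
$$
g_{k+1}=z_kU_k\operatorname{Exp}\big(-\mathrm{Ad}_{U_k^{-1}}\epsilon_k\big)\operatorname{Exp}(\varepsilon_k)
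$$
is exact. The curve $t\mapsto g\operatorname{Exp}(t\xi)$ has speed $\|\xi\|$, so $d(g_{k+1},z_kU_k)\le a\|\epsilon_k\|+\|\varepsilon_k\|$. Since $h(z_kU_k)$ is $\mathcal F_k$-measurable, Minkowski's inequality gives
$$
\mathbb E[\sigma_k^2]\le\mathbb E\big[(h(g_{k+1})-h(z_kU_k))^2\big]\le L^2(b_1+ab_2)^2.
$$
Apply (7). ∎

No small-noise expansion is involved. The corollary does require (2) for the true conditional means, so it does not certify the Taylor approximation implemented in [1].

## VI. Conclusion

Without tail assumptions, the safety of an SEA-SCBF filter depends on which estimator supplies its moments. With conditional moments, partial observation costs the universal factor $\varphi^2$. With Kalman moments, the sharp long-horizon constant is $\Lambda_\infty^2$, and no universal factor exists.

The sharpness results range over systems of arbitrary dimension. The examples use non-Gaussian laws and measure part of the state without noise. We have not determined the best Kalman constant in a fixed dimension, or the best constant in (5) for a fixed positive gain.

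## References

[1] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[2] R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," arXiv:2302.07469, 2023.

[3] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[4] A. U. Kaypak, P. Krishnamurthy, and F. Khorrami, "A control barrier function-constrained model predictive control framework for safe reinforcement learning," arXiv:2604.06463, 2026.

[5] P. Mestres, B. Werner, R. K. Cosner, and A. D. Ames, "Probabilistic control barrier functions: Safety in probability for discrete-time stochastic systems," arXiv:2510.01501, 2025.

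[6] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 109688, 2021.

[7] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[8] N. Jahanshahi and M. Chen, "Control barrier–value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

[9] M. Kishida, "Risk-aware control of discrete-time stochastic systems: Integrating Kalman filter and worst-case CVaR in control barrier functions," in *Proc. IEEE Conf. Decision and Control*, 2024, arXiv:2312.15638.

[10] A. W. Marshall, "A one-sided analog of Kolmogorov's inequality," *Ann. Math. Statist.*, vol. 31, 1960.

[11] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, vol. 6, 1955.

[12] A. Osękowski, *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

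[13] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[14] G. Bennett, "Unconditional convergence and almost everywhere convergence," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[15] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, vol. 21, 1913.

[16] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," in *Proc. Int. Conf. Machine Learning*, 2023.

[17] F. J. Breidt, R. A. Davis, and A. A. Trindade, "Least absolute deviation estimation for all-pass time series models," *Ann. Statist.*, vol. 29, 2001.

[18] I. Schur, "Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind," *J. Reine Angew. Math.*, vol. 147, 1917.

[19] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
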